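# A Sharp Sensor-Noise Threshold for Scale Correction in Hyperspectral Images

Claude

*Autonomous unpublished manuscript*

**Abstract—** Illumination and topography multiply each pixel of a hyperspectral image by an unknown factor. Correcting these factors requires the hyperplane on which the unscaled pixels lie. Sumanasekara et al. proposed estimating it under a weak assumption: the mean of the factor is the same for all compositions, while its spread may differ. Neglecting sensor noise, they derived an error of order $N^{-1/2}$ from $N$ pixels. This paper determines the optimal error exponent when Gaussian sensor noise is present. If $s$ is the noise level across the hyperplane, the exponent is governed by $s^2\log N$ through a planar obstacle problem. The rate $N^{-1/2}$ is attainable below a threshold $\tau_c$ and unattainable above it. At any fixed positive noise level, no algorithm achieves any power of $N$. The optimal error is then $\rho^{-(1+o(1))\log N/\log\log N}$, with $\rho$ an explicit function of the range of illumination. An algorithm that solves two linear systems attains the optimal exponent throughout. The impossibility results hold even if every pixel is pure and the shapes of all endmember spectra are known.

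## I. Introduction

Hyperspectral unmixing expresses each pixel as a convex combination of a few endmember spectra. Shadow and slope spoil this description by rescaling the pixels. Perspective projection restores it by sliding each pixel along its ray onto a hyperplane [2], [3]. The choice of hyperplane matters, because a wrong one biases the abundances of the whole image.

Sumanasekara et al. [1] observed that the hyperplane can be identified if illumination favours no material on average. They allow the variance of the scaling factor to depend on composition, as it visibly does for tree canopies. Their error bound of order $N^{-1/2}$ concerns the minimizer of an expected loss, with the noise in the reduced pixels set to zero. Robustness to noise is examined by experiment.

This leaves open how accurately a real, noisy image can be corrected. One might expect noise to cost only a constant factor, since only finitely many parameters are sought. We show that this is false and determine the true cost. The contributions are:

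1. The optimal error exponent, uniformly over the noise level (Theorem 1).
2. A sharp threshold for the rate $N^{-1/2}$. When the brightest illumination is at least $1.44$ times the darkest value $\mu_-$, it lies between $4\mu_-^2$ and $20\mu_-^2$.
3. The exact subpolynomial rate at fixed noise. Accuracy $\epsilon$ needs $\epsilon^{-\Theta(\log\log(1/\epsilon))}$ pixels.
4. An estimator attaining these rates without any search over normals.

Table I lists the main notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $N,\ K$ | Numbers of pixels and endmembers |
| $M=[\mathbf m_1,\dots,\mathbf m_K]$ | Endmembers in the reduced domain |
| $\mathbf a,\ \mu,\ \mathbf x=\mu M\mathbf a$ | Abundances, scaling factor, noiseless pixel |
| $\mathbf n=M^{-T}\mathbf 1$ | Normal of the hyperplane $\mathbf n^T\mathbf x=1$ |
| $\Sigma,\ s$ | Noise covariance, noise level |
| $\Lambda=\log N,\ \tau=s^2\Lambda,\ \kappa=\Lambda^{-2}$ | Scale parameters |
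| $\phi_s$ | Density of $\mathcal N(0,s^2)$ |

## II. Related Work

### A. Scale Variability in Unmixing

Vertex component analysis projects onto a hyperplane determined by the mean pixel [3], which suffices for finding endmember shapes. The two-step model of Haijen et al. [4] fits endmember and pixel scales under box constraints. Singh and Hoff [5] give a Bayesian multiplicative model with class-specific variances, and name its combination with additive noise as future work. Without scaling factors, Huang et al. [6, Fact 2] recover $\mathbf n$ from two noise-corrected moments. The closest work is [1]. We know of no earlier lower bound for its noisy model, or of an estimator proved consistent in that model.

### B. Estimation Under Gaussian Noise

Logarithmic rates are classical in Gaussian deconvolution [7], and vanishing noise is studied in [8]. The number $\log N/\log\log N$ is familiar from moment matching [9].

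We borrow three statistical ideas. The first is the duality between linear estimators and two-point lower bounds [10], which Polyanskiy and Wu [11] combined with complex analysis to locate phase transitions. The second is the unbiased estimator of the reciprocal of a positive normal mean [12], together with the orthogonalization used for ratios by Andrews and Armstrong [13]. That estimator has infinite variance. The third is the correction of estimating equations for measurement error [14].

The new steps are the reduction of scale correction to a scalar extremal problem in both directions, and the evaluation of that problem at every noise level.

## III. Methodology

### A. Problem Setup

As in [1], we work after reduction to $K\ge2$ dimensions, but we keep the noise. The pixels are independent copies of

$$\mathbf y=\mu M\mathbf a+\boldsymbol\varepsilon,\qquad \mathbb E[\mu\mid\mathbf a]=1,\qquad \mu_-\le\mu\le\mu_+. \tag{1}$$

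Here $\mathbf a\ge0$, $\mathbf 1^T\mathbf a=1$, and $0<\mu_-<1<\mu_+$. The noise $\boldsymbol\varepsilon\sim\mathcal N(0,\Sigma)$ is independent of $(\mathbf a,\mu)$. The joint law of $(\mathbf a,\mu)$ is otherwise unknown.

Fix $B\ge2K$. Let $\mathcal S(s)$ be the class of scenes (1) satisfying

$$\|M\|,\|M^{-1}\|,\|\Sigma\|\le B,\qquad \mathbb E[\mathbf a\mathbf a^T]\succeq B^{-1}\mathrm{Id},\qquad \mathbf 1^T\mathbf m_j\ge B^{-1},\qquad \mathbf n^T\Sigma\mathbf n\le s^2 .$$

The third condition says that every endmember has positive total brightness. Since $\mathbf n^T\mathbf y=\mu+\mathbf n^T\boldsymbol\varepsilon$, the level $s$ bounds the error with which $\mu$ could be read off if the hyperplane were known.

Estimators may be randomized and may use $\Sigma,s,B,\mu_\pm$. Define

$$R(N,s)=\inf\Big\{\epsilon:\ \text{some }\hat{\mathbf n}\text{ has }\Pr(\|\hat{\mathbf n}-\mathbf n\|\le\epsilon)\ge0.9\text{ for every scene in }\mathcal S(s)\Big\}.$$

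Projection with $\hat{\mathbf n}$ turns $a_j$ into $a_j\,\hat{\mathbf n}^T\mathbf m_j/\hat{\mathbf n}^TM\mathbf a$. Thus $R$ measures the systematic abundance error left by the best correction.

Constants $c,C>0$ depend only on $K,B,\mu_\pm$ and may change between occurrences. Throughout, $N$ is sufficiently large in terms of these parameters.

### B. Motivation

For any $\mathbf w$ with $\mathbf w^T\mathbf x$ positive and bounded away from zero, (1) gives

$$A_{\mathbf w}\mathbf n=\mathbf b_{\mathbf w},\qquad A_{\mathbf w}=\mathbb E\frac{\mathbf x\mathbf x^T}{\mathbf w^T\mathbf x},\qquad \mathbf b_{\mathbf w}=\mathbb E\frac{\mathbf x}{\mathbf w^T\mathbf x}. \tag{2}$$

Indeed, $A_{\mathbf w}\mathbf n-\mathbf b_{\mathbf w}=\mathbb E[(\mu-1)M\mathbf a/\mathbf w^TM\mathbf a]=0$. Without noise, scale correction is therefore a linear problem. With noise, we must estimate a reciprocal.

This difficulty is intrinsic, because *a black pixel has no direction*. The brightness distribution along one ray can be altered so that, after noise, the change looks like adding pixels at the origin. The opposite alteration on a second ray cancels this appearance. The image distribution barely changes, yet the mean brightnesses of the two materials move apart.

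### C. The Error Exponent

Write $z=x+i\eta$. For an interval $I=[l,r]$ with $0<l<r$, and for $\tau>0$, put

$$h_I(x)=\max_{t\in I}(-xt),\qquad \psi_{I,\tau}(z)=h_I(x)-\tfrac12(\tau-|z|^2)_+ .$$

Call a subharmonic function on $\mathbb C$ lying below $\psi_{I,\tau}$ a *minorant*. Let $u_{I,\tau}$ be the supremum of all minorants, and define

$$\mathcal E_I(\tau)=-\max_{x\ge l}u_{I,\tau}(x),\qquad \alpha_I(\tau)=\frac{\mathcal E_I(\tau)}{\tau},\qquad \rho_I=\frac{\sqrt r+\sqrt l}{\sqrt r-\sqrt l}. \tag{3}$$

We omit the subscript when $I=[\mu_-,\mu_+]$.

**Lemma 1.**

(a) The function $u_{I,\tau}$ is subharmonic, invariant under conjugation, and $(r+\sqrt\tau)$-Lipschitz. The maximum in (3) is attained in $[l,\mathcal E_I/l]$, and $l^2\le\mathcal E_I\le l^2+\tau/2$.

(b) $\mathcal E_I$ is nondecreasing. The function $\alpha_I$ is continuous and strictly decreasing.

(c) If the endpoints of $I$ and $I'$ are within a sufficiently small $\delta$ of $\mu_-$ and $\mu_+$, then $\mathcal E_{I'}\le(1+C\delta)\mathcal E_I$ for all $\tau$.

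(d) As $\tau\to\infty$, $\alpha_I(\tau)\sim\log\rho_I/\log\tau$.

(e) The equation $\alpha(\tau_c)=1/2$ has a unique solution, and

$$4\mu_-^2\le\tau_c\le\tfrac e8(\sqrt{\mu_-}+\sqrt{\mu_+})^4\log\rho .$$

If $\mu_+\ge1.44\mu_-$, then also $\tau_c\le20\mu_-^2$.

The proof is in Appendix A.

Below, $I$ is either $I_1=[\mu_-/B,\ \mu_+B\sqrt K]$ or an interval with endpoints within $2\kappa$ of $\mu_-$ and $\mu_+$. Call $s$ *admissible* if $\mu_-/(2\sqrt\Lambda)\le s\le\sqrt{KB}$. For admissible $s$, fixed powers of $s$ and $1/s$ are at most $\Lambda^C$, and Lemma 1 gives

$$c/\log\Lambda\le\alpha_I(\tau)\le C. \tag{4}$$

By (b), (c) and (4), we also have the following.

**(S)** Moving the endpoints of $[\mu_-,\mu_+]$ by at most $2\kappa$, or multiplying $\tau$ by $1+O(1/\Lambda)$, changes $N^{-\alpha(\tau)}$ by a bounded factor.

### D. Estimating a Reciprocal

Let $p_I(y)=\phi_s(\operatorname{dist}(y,I))$, which dominates $\phi_s(y-t)$ for all $t\in I$. Define

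$$g_0(y)=\frac1{s^2}\int_0^l e^{-(xy+x^2/2)/s^2}dx,\qquad f(t)=\frac{e^{-lt/s^2}}t .$$

The function $g_0$ truncates the estimator of [12], and $g_0*\phi_s=1/t-f$. To estimate the remainder $f$, let $g_1$ minimize the convex functional

$$\mathcal J(g_1)=\sup_{t\in I}|g_1*\phi_s(t)-f(t)|+N^{-1/2}\|g_1\|_{L^2(p_I)} . \tag{5}$$

The kernel $g=g_0+g_1$ depends only on $I$, $s$ and $N$.

**Lemma 2.** For admissible $s$, the value $\beta=\min\mathcal J$ satisfies $\beta\le\Lambda^CN^{-\alpha_I(\tau)}$. For $t\in I$ and $\xi\sim\mathcal N(0,1)$,

$$|\mathbb Eg(t+s\xi)-1/t|\le\beta,\qquad \|g(t+s\xi)-1/t\|_2\le Cs+\sqrt N\beta .$$

The proof is in Appendix B.

### E. Estimating $\mathbf n$

Suppose that $\mathbf w^T\mathbf x\in I$ and $\mathbf w^T\Sigma\mathbf w=s^2$. Put

$$\mathbf c=\Sigma\mathbf w/s^2,\qquad T=\mathbf w^T\mathbf y,\qquad \mathbf y_\perp=\mathbf y-T\mathbf c,\qquad \Sigma_\perp=\Sigma-s^2\mathbf c\mathbf c^T.$$

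The noises in $T$ and $\mathbf y_\perp$ are independent. Let $\hat{\mathbf b}$ and $\hat A$ be the averages, over $\lfloor N/2\rfloor$ pixels, of

$$\begin{aligned}\mathbf b(\mathbf y)&=\mathbf c+\mathbf y_\perp g(T),\\ A(\mathbf y)&=T\mathbf c\mathbf c^T+\mathbf c\mathbf y_\perp^T+\mathbf y_\perp\mathbf c^T+(\mathbf y_\perp\mathbf y_\perp^T-\Sigma_\perp)g(T).\end{aligned} \tag{6}$$

**Lemma 3.** Suppose also that $\mathbf w$ is independent of these pixels, that $\|\mathbf w\|,\|\Sigma\|\le C$, and that $s$ is admissible. With probability at least $0.98$,

$$\|\hat A^{-1}\hat{\mathbf b}-\mathbf n\|\le C\big(1+s^{-2}\|\mathbf w-\mathbf n\|\big)N^{-1/2}+\Lambda^CN^{-\alpha_I(\tau)} .$$

The proof is in Appendix C.

### F. Algorithm for Scale Correction

We apply Lemma 3 twice. To *raise the noise to level $s'$* means to add independent $\mathcal N(0,\theta\,\mathrm{Id})$ noise to the pixels and update $\Sigma$, with $\theta\ge0$ chosen so that $\mathbf w^T\Sigma\mathbf w=s'^2$.

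**Algorithm 1**

1. Replace $s$ by $\max(s,\mu_-/\sqrt\Lambda)$. Split the pixels into halves.
2. On the first half, take $\mathbf w=\mathbf 1$ and $I=I_1$. Raise the noise to level $\sqrt{KB}$ and compute $\hat{\mathbf n}_1=\hat A^{-1}\hat{\mathbf b}$.
3. On the second half, take $\mathbf w=\hat{\mathbf n}_1$ and $I=[\mu_--\kappa,\mu_++\kappa]$. Raise the noise to level $(1+1/\Lambda)s$ and compute $\hat{\mathbf n}=\hat A^{-1}\hat{\mathbf b}$.
4. Return $\hat{\mathbf n}$ and the scaling factors $\hat\mu_i=\hat{\mathbf n}^T\mathbf y_i$ of the original pixels.

If a step is undefined, the output is arbitrary.

## IV. Results

### A. The Optimal Error

**Theorem 1.** For all sufficiently large $N$, uniformly over $0<s\le1$, with $\tau=s^2\log N$,

$$cN^{-1/2}+\Lambda^{-C}N^{-\alpha(\tau/(1+s^2))}\ \le\ R(N,s)\ \le\ CN^{-1/2}+\Lambda^{C}N^{-\alpha(\tau)}. \tag{7}$$

Algorithm 1 attains the upper bound. The same bounds hold for estimating the scene coverage $\mathbb E\mathbf a$ when the endmember shapes $\mathbf m_j/\|\mathbf m_j\|$ are given.

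The proof is in Appendix F.

**Corollary 1.** As $N\to\infty$:

1. *Below the threshold.* If $s^2\log N\le\tau_1$ for a fixed $\tau_1<\tau_c$, then $R\asymp N^{-1/2}$.
2. *Above the threshold.* If $s^2\log N=\tau$ for a fixed $\tau>\tau_c$, then $R=N^{-\alpha(\tau)}(\log N)^{O(1)}$, and $\alpha(\tau)<1/2$.
3. *Fixed noise.* For every fixed $s\in(0,1]$,
$$R=\left(\frac{\sqrt{\mu_+}-\sqrt{\mu_-}}{\sqrt{\mu_+}+\sqrt{\mu_-}}\right)^{(1+o(1))\log N/\log\log N}.$$
4. *All noise levels.* Uniformly over $0<s\le1$,
$$\log(1/R)\sim\min\{\tfrac12,\alpha(s^2\log N)\}\log N .$$

*Proof.* Part 1 follows from Lemma 1(b). The same statement gives $\alpha(\tau)\le\alpha(\tau/(1+s^2))\le(1+s^2)\alpha(\tau)$. Since $s^2\alpha(\tau)\Lambda=\mathcal E(\tau)$, part 2 follows. Part 3 follows from Lemma 1(d).

For part 4, pass to a subsequence on which $s\to0$ or $s$ stays bounded below. Use the preceding inequality in the first case and Lemma 1(d) in the second. Powers of $\Lambda$ are negligible by (4). ∎

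### B. Indistinguishable Scenes

The lower bound comes from a construction available near every endmember matrix. Let $\mathbf v=(1,-1,0,\dots,0)^T$.

**Theorem 2.** Let $M$ be invertible and $\Sigma\succ0$. Let $s$ be admissible, with $\mathbf m_j^T\Sigma^{-1}\mathbf m_j\le s^{-2}$ for $j=1,2$. There is a number $\delta\in[\Lambda^{-C}N^{-\alpha(\tau)},\kappa]$ and two scenes of the form (1), containing only pure pixels, such that

$$\mathbf m_j^\pm=\frac{\mathbf m_j}{1\pm\delta v_j},\qquad \mathbf n^\pm=M^{-T}(\mathbf 1\pm\delta\mathbf v),\qquad \mathbb E^\pm\mathbf a=\frac{\mathbf 1\pm\delta\mathbf v}K ,$$

and the laws of their $N$-pixel images are within $0.2$ in total variation. For every $\Sigma$, such a pair also exists with $\delta=cN^{-1/2}$.

The proof is in Appendices D and E. The normals $\mathbf n^\pm$ differ in direction, so estimating only the unit normal, as in [1], is no easier.

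For a fixed $M$ and white noise $\sigma^2\mathrm{Id}$, the upper bound applies with $s=\sigma\|\mathbf n\|$, and Theorem 2 applies with $s=\sigma/\max(\|\mathbf m_1\|,\|\mathbf m_2\|)$. At fixed $\sigma$, both give the rate in Corollary 1(3). That rate is therefore not caused by an unfavourable geometry.

### C. The Role of Material-Dependent Variance

Suppose, in addition to (1), that $\mathbb E[\mu^2\mid\mathbf a]$ is an unknown constant $\lambda$. Then

$$(\mathbb E\mathbf y\mathbf y^T-\Sigma)\mathbf n=\lambda\,\mathbb E\mathbf y,\qquad \mathbf n^T\mathbb E\mathbf y=1 .$$

This extends the identity of [6]. It makes $\mathbf n$ a smooth function of two moments, so the error is $O(N^{-1/2})$ at every fixed noise level. By the main result, that rate is also attainable when the variance depends on the material but the noise is below the threshold. The loss of all polynomial rates thus requires sensor noise and material-dependent variance together.

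## V. Discussion

The threshold gives a design rule. Additional pixels reduce the systematic error at the usual rate until $N$ is about $\exp(\tau_c/s^2)$, and more slowly afterwards. For a wide illumination range, $\tau_c\asymp\mu_-^2$, so the relevant signal-to-noise ratio is that of the darkest shadow.

The results assume independent pixels and Gaussian noise of known covariance. Their constants depend on $K$ and on conditioning. The threshold $\tau_c$ is exact for the class $\mathcal S(s)$ and is characterized by (3), not in closed form. For one prescribed geometry, Section IV-B only brackets the transition. At $\tau=\tau_c$, the rate is determined up to logarithmic factors. We report no experiments and do not analyze the numerical solution of (5).

## VI. Conclusion

Scale correction under composition-dependent illumination variance has a sharp noise threshold. The noiseless rate survives below it, the exponent (3) takes over above it, and at fixed noise no polynomial rate is possible. Two noise-corrected linear solves achieve the best exponent in each regime.

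## Appendix

### A. Proof of Lemma 1

Write $h,\psi,u,\mathcal E$ for the quantities attached to $I$ and $\tau$. We regard $h$ as a function of $z$ through its real part.

**Part (a).** The function $h-\tau/2$ is a minorant, so $h-\tau/2\le u\le h$. The obstacle is $(r+\sqrt\tau)$-Lipschitz. Hence translating a minorant by $\zeta$ and subtracting $(r+\sqrt\tau)|\zeta|$ gives another minorant. Thus $u$ is Lipschitz, and so subharmonic. Symmetry is inherited from $\psi$. The remaining claims follow from $-lx-\tau/2\le u(x)\le-lx$ for $x\ge0$. Let $x_0$ denote a maximizer in (3).

**A comparison function.** With $Q=\sqrt{1+\zeta^2}$ on the principal branch, put

$$V(\zeta)=\operatorname{Re}Q+\log\left|\frac\zeta{1+Q}\right| .$$

This is the classical Debye exponent of the modified Bessel functions. It is even in $\operatorname{Re}\zeta$. It is harmonic away from its logarithmic pole at $0$ and the slits $\{i\eta:|\eta|\ge1\}$, where it extends continuously by zero. Its horizontal derivative $\operatorname{Re}(Q/\zeta)$ has a nonnegative limit on the right side of the slits. Hence $V$ is subharmonic on $\mathbb C$.

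At infinity, $V-|\operatorname{Re}\zeta|\to0$. On $[-i,i]$ we have $Q\in[0,1]$, and

$$V=Q-\operatorname{artanh}Q\le0,\qquad V-\log|\zeta|=Q-\log(1+Q)\le\log(e/2).$$

The maximum principle in each half-plane gives

$$V(\zeta)\le|\operatorname{Re}\zeta|+\min\{0,\log(e|\zeta|/2)\}. \tag{8}$$

Also, $V\ge\log(|\zeta|/3)$ for $|\zeta|\le1$.

Let $\omega=(r-l)/2$ and $\bar t=(r+l)/2$, so that $h=\omega|x|-\bar tx$. For $m>0$, put $V_m(z)=mV(\omega z/m)-\bar tx$. Differentiation shows that

$$\max_{x>0}V_m(x)=-m\log\rho_I,\quad\text{attained at }x=m/\sqrt{lr}. \tag{9}$$

The maximum over $z$ of $m\log(e\omega|z|/2m)-|z|^2/2$ is $-\frac m2\log(4m/e\omega^2)$. By (8), $V_m$ is therefore a minorant whenever $\tau\le m\log(4m/e\omega^2)$. Hence

$$m\ge l\sqrt{lr},\quad \tau\le m\log\frac{4m}{e\omega^2}\quad\Longrightarrow\quad\mathcal E\le m\log\rho_I. \tag{10}$$

**Part (b).** The obstacle decreases with $\tau$, so $\mathcal E$ is nondecreasing. For $\lambda>1$, the function $v(z)=\lambda u(z/\lambda)$ satisfies

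$$v\le h-\tfrac12(\lambda\tau-|z|^2/\lambda)_+\le\psi_{I,\lambda\tau}. \tag{11}$$

At $x_1=\lambda x_0$ it equals $-\lambda\mathcal E(\tau)$. Thus $\mathcal E(\lambda\tau)\le\lambda\mathcal E(\tau)$, which also gives continuity.

We next show that this inequality is strict. The strong maximum principle in the right half-plane gives $v(x_1)<h(x_1)$. Since $V_m(x_1)\to h(x_1)$ as $m\to0$, for small $m$ the function $\tilde v=\max(h-\lambda\tau/2,V_m)$ exceeds $v$ at $x_1$.

We have $\tilde v\le\psi_{I,\lambda\tau}$ near the origin and for $|z|^2\ge\lambda\tau$. On the remaining annulus, the last inequality in (11) has a positive margin, while $\tilde v\le h$. For small $\theta>0$, the function $(1-\theta)v+\theta\tilde v$ is therefore a minorant for $\lambda\tau$. It exceeds $v$ at $x_1$, which proves strictness.

**Part (c).** Write $I'=[l',r']$. Take $\theta=1-C_1\delta$ and $\gamma=l'-\theta l$. For a sufficiently large constant $C_1$,

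$$0\le\gamma\le C\delta,\qquad \theta I+\gamma\subset I',\qquad l/\theta\ge l'.$$

Then $u(\theta z)-\gamma x$ is a minorant for $I'$. At $x_0/\theta\ge l'$ it equals $-\mathcal E-\gamma x_0/\theta$. This is at least $-(1+C\delta)\mathcal E$, because $x_0\le\mathcal E/l$.

**Part (d).** By (10), $\mathcal E\le(1+o(1))(\tau/\log\tau)\log\rho_I$.

For the converse, define $m$ by $\tau=m\log(9e^3m/\omega^2)$, so that $m\sim\tau/\log\tau$. For large $m$, on $|z|=\sqrt m$,

$$u+\bar tx\le\omega\sqrt m-\frac{\tau-m}2\le m\log\frac\omega{3\sqrt m}\le V_m+\bar tx .$$

On the slits of $V_m$ we have $u\le0=V_m$. At infinity, $u-V_m\le h-V_m\to0$. The maximum principle gives $u\le V_m$ for $|z|\ge\sqrt m$.

By (9), $u(x)\le-m\log\rho_I$ for $x\ge\sqrt m$. For $l\le x\le\sqrt m$ and large $m$, the same bound follows from $u(x)\le-(\tau-m)/2$.

**Part (e).** Existence and uniqueness follow from (a), (b) and (d). Take $I=[\mu_-,\mu_+]$. If $\tau=4l^2$, then $\psi(x)\le-\tau/2$ for all $x\ge l$. Hence $\tau_c\ge4l^2$.

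For the upper bound, apply (10) with

$$m=e\omega^2\rho^2/4=e(\sqrt l+\sqrt r)^4/16,\qquad \tau=2m\log\rho .$$

This gives $\alpha(\tau)\le1/2$. Finally, decreasing $r$ lowers the obstacle and so can only increase the threshold. At $r=1.44l$, the upper bound is $\frac e8(2.2)^4(\log11)\,l^2<20l^2$. ∎

### B. Proof of Lemma 2

The functional $\mathcal J$ is convex, continuous and coercive on $L^2(p_I)$, so it attains its minimum. Write its first term as a maximum over signed measures $\Delta$ on $I$ with $\|\Delta\|_{TV}\le1$. This set is convex and weak-* compact. Sion's minimax theorem [15] gives, as in [11],

$$\beta=\sup\left\{\int f\,d\Delta:\ \|\Delta\|_{TV}\le1,\ \int\frac{(\Delta*\phi_s)^2}{p_I}\le\frac1N\right\}.$$

For a feasible $\Delta$, let $\mathcal L(z)=\int e^{-zt/s^2}d\Delta(t)$. The first constraint gives $|\mathcal L|\le e^{h_I(x)/s^2}$. For the second, use

$$e^{z^2/2s^2}\mathcal L(z)=\int e^{-zy/s^2}(\Delta*\phi_s)(y)\,dy .$$

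Since $p_I\le\phi_s(\cdot-l)+\phi_s(\cdot-r)+\phi_s(0)1_I$,

$$\int e^{-2xy/s^2}p_I(y)\,dy\le\Lambda^Ce^{2(h_I(x)+x^2)/s^2}.$$

Cauchy–Schwarz now gives $|\mathcal L|\le\Lambda^CN^{-1/2}e^{(h_I(x)+|z|^2/2)/s^2}$.

Because $N^{-1/2}=e^{-\tau/2s^2}$, the two bounds say that $s^2\log(\Lambda^{-C}|\mathcal L|)$ is a minorant. Thus

$$\int f\,d\Delta=\frac1{s^2}\int_l^\infty\mathcal L(x)\,dx\le\Lambda^C\int_l^\infty e^{-\max(\mathcal E_I,\,lx)/s^2}dx\le\Lambda^CN^{-\alpha_I(\tau)} .$$

This proves the bound on $\beta$. The bias bound is immediate, and $\|g_1(t+s\xi)\|_2\le\sqrt N\beta$.

It remains to control $g_0$. For $0\le x\le l\le t$,

$$\big\|e^{-(x(t+s\xi)+x^2/2)/s^2}\big\|_2=e^{(-xt+x^2/2)/s^2}\le e^{-xl/2s^2}.$$

Minkowski's inequality gives $\|g_0'(t+s\xi)\|_2\le4/l^2$. By the Gaussian Poincaré inequality, $g_0(t+s\xi)$ has standard deviation at most $4s/l^2$. Its bias has magnitude $f(t)\le s/l^2$. ∎

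### C. Proof of Lemma 3

Condition on $\mathbf w$ and $\mathbf x$. Put $t=\mathbf w^T\mathbf x$, $\mathbf x_\perp=\mathbf x-t\mathbf c$ and $G=g*\phi_s$. Then $\mathbf y_\perp=\mathbf x_\perp+\boldsymbol\varepsilon_\perp$, where $\boldsymbol\varepsilon_\perp$ is independent of $T$ and has covariance $\Sigma_\perp\preceq\Sigma$. Therefore

$$\begin{aligned}\mathbb E[\mathbf b(\mathbf y)\mid\mathbf x]&=\mathbf x/t+\mathbf x_\perp(G(t)-1/t),\\ \mathbb E[A(\mathbf y)\mid\mathbf x]&=\mathbf x\mathbf x^T/t+\mathbf x_\perp\mathbf x_\perp^T(G(t)-1/t).\end{aligned}$$

Since $\|\mathbf c\|\le\|\Sigma\|^{1/2}/s$, the two biases are at most $C\beta/s$ and $C\beta/s^2$. Moreover,

$$\mathbf b(\mathbf y)=(\mathbf x+\boldsymbol\varepsilon_\perp)g(T)+\mathbf c\,(1-tg(T)).$$

By Lemma 2, its $L^2$ norm is at most $C(1+\sqrt N\beta/s)$. The $L^2$ norm of $A(\mathbf y)$ is at most $Cs^{-2}(1+\sqrt N\beta)$.

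Let $\bar{\mathbf y}$ be the sample mean. By Chebyshev's inequality, with probability at least $0.98$,

$$\|\hat{\mathbf b}-\mathbf b_{\mathbf w}\|+\|\bar{\mathbf y}-\mathbb E\mathbf x\|\le C(N^{-1/2}+\beta/s),\qquad \|\hat A-A_{\mathbf w}\|\le Cs^{-2}(N^{-1/2}+\beta).$$

The last bound tends to zero by (4). Since $A_{\mathbf w}\succeq\mu_-^2B^{-3}r^{-1}\mathrm{Id}$, we get $\|\hat A^{-1}\|\le C$.

Finally, $\hat A\mathbf w=\bar{\mathbf y}$ and $A_{\mathbf w}\mathbf w=\mathbb E\mathbf x$. Together with (2), these identities give

$$\hat{\mathbf b}-\hat A\mathbf n=(\hat{\mathbf b}-\mathbf b_{\mathbf w})-(\bar{\mathbf y}-\mathbb E\mathbf x)-(\hat A-A_{\mathbf w})(\mathbf n-\mathbf w).$$

Multiplying by $\hat A^{-1}$ proves the lemma. ∎

### D. Imitating a Black Pixel

Let $J=[l,r]=[\mu_-+\kappa,\mu_+-\kappa]$.

**Lemma 4.** For admissible $s$, there are a real continuous function $d$ supported in $J$ and a real number $\delta'$ such that

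$$\|d\|_\infty\le\Lambda^C,\qquad \int t\,d(t)\,dt=0,\qquad \int d\ge\Lambda^{-C}N^{-\alpha(\tau)},$$

and $k=d*\phi_s-\delta'\phi_s$ satisfies $\int k^2/p_J\le\Lambda^C/N$.

We use the following case of Hörmander's theorem [16, Theorem 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|\Phi|^2e^{-\varphi}<\infty$, then $\bar\partial v=\Phi$ has a solution with

$$\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le C\int|\Phi|^2e^{-\varphi},$$

where $C$ is absolute.

*Proof of Lemma 4.*

**Step 1: an entire function of extremal size.** Let $J'=[l+\kappa,r-\kappa]$ and $u=u_{J',\tau}$, and let $x_0$ be a maximizer in (3). By Lemma 1(a), (4) and (S),

$$x_0\le C\tau,\qquad \kappa x_0/s^2\le C,\qquad e^{u(x_0)/s^2}\ge cN^{-\alpha(\tau)}.$$

Put $\epsilon=s^2/(r+\sqrt\tau)$ and $\zeta=(z-x_0)/\epsilon$. The function $\varphi(\zeta)=(u(z)-u(x_0))/s^2$ is subharmonic and $1$-Lipschitz, and it vanishes at $0$.

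Take a fixed smooth cutoff $\chi$, supported in the unit disc and equal to $1$ near $0$. Solve $\bar\partial v=(\bar\partial\chi)/\zeta$ by Hörmander's theorem. Then $F=\chi-\zeta v$ is entire, $F(0)=1$, and $\int|F|^2e^{-\varphi}(1+|\zeta|^2)^{-3}\le C$. The mean value inequality on unit discs gives

$$|F(\zeta)|^2\le C(1+|\zeta|)^6e^{\varphi(\zeta)}.$$

By Cauchy's estimate, $|F|\ge1/2$ for $|\zeta|\le c$.

With $\gamma=\kappa/(10s^2)$, define

$$\mathcal L(z)=z\,e^{u(x_0)/s^2}F(\zeta)\overline{F(\bar\zeta)}\left(\frac{\sinh\gamma(z-x_0)}{\gamma(z-x_0)}\right)^{10}.$$

The last factor has modulus at most $e^{\kappa|x-x_0|/s^2}\min\{1,(\gamma|z-x_0|)^{-10}\}$. Since $h_{J'}(x)+\kappa|x|=h_J(x)$,

$$|\mathcal L(z)|\le\Lambda^C(1+|z|)^{-2}e^{\psi_{J,\tau}(z)/s^2}. \tag{12}$$

The function $\mathcal L$ is real on the real axis and nonnegative on $[0,\infty)$. It vanishes at $0$, and it is at least $cN^{-\alpha(\tau)}$ on $[x_0,x_0+c\epsilon]$.

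**Step 2: the perturbation.** By (12) and the Paley–Wiener theorem, $\mathcal L(z)=\int e^{-zt/s^2}q(t)\,dt$ for a real continuous $q$ supported in $J$, with $\|q\|_\infty\le\Lambda^C$. Set

$$d(t)=q(t)/t,\qquad D(z)=\int e^{-zt/s^2}d(t)\,dt,\qquad \delta'=D(l).$$

Then $\int t\,d(t)\,dt=\mathcal L(0)=0$. Also, $D'=-\mathcal L/s^2$ and $D(+\infty)=0$, so

$$\int d=s^{-2}\int_0^\infty\mathcal L\ge\Lambda^{-C}N^{-\alpha(\tau)} .$$

**Step 3: the transform of $k$.** The convex function $H(z)=h_J(x)+|z|^2/2$ has its minimum $-l^2/2$ at $z=l$. It is therefore at most $H(z)$ on the segment from $l$ to $z$. Integrating (12) along that segment gives

$$|D(z)-\delta'|\le\Lambda^C|z-l|N^{-1/2}e^{H(z)/s^2}.$$

We also have $|D(z)|\le\Lambda^Ce^{h_J(x)/s^2}$ and $|\delta'|\le\Lambda^Ce^{-l^2/s^2}$. These give a second bound, $|D(z)-\delta'|\le\Lambda^Ce^{H(x)/s^2}$.

The transform $\hat k(z)=\int e^{-zy/s^2}k(y)\,dy$ equals $e^{z^2/2s^2}(D(z)-\delta')$. Hence

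$$|\hat k(z)|\le\Lambda^Ce^{(h_J(x)+x^2)/s^2}\min\big\{|z-l|N^{-1/2},\,e^{-\eta^2/2s^2}\big\}.$$

Invert on the line $\operatorname{Re}z=x$, splitting the integral at $|\eta|=\sqrt\tau$. For every real $x$, this gives

$$|k(y)|\le\Lambda^C(1+|x|)N^{-1/2}e^{(xy+h_J(x)+x^2)/s^2}. \tag{13}$$

**Step 4: the weighted norm.** Let $t_y$ be the point of $J$ nearest to $y$, and put $\varrho=|y-t_y|$. Choose $x=(t_y-y)/2$ in (13). The exponent becomes $-\varrho^2/4s^2$, so

$$k^2/p_J\le\Lambda^C(1+\varrho)^2/N .$$

The region $\varrho\le2l+\sqrt{2\tau}$ therefore contributes at most $\Lambda^C/N$.

Outside that region, use $|k|\le\Lambda^C(p_J+e^{-l^2/s^2}\phi_s)$. For $y>r$ we have $\phi_s(y)\le p_J(y)$. For $y<l$, completing the square gives $\phi_s(y)^2/p_J(y)=e^{l^2/s^2}\phi_s(\varrho-2l)$. In both cases $k^2/p_J\le\Lambda^C\phi_s(\varrho-2l)$. The integral of this tail is at most $\Lambda^Ce^{-\tau/s^2}=\Lambda^C/N$. ∎

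### E. Proof of Theorem 2

Choose a probability measure $\nu$ on $J$ with mean $1$, density component at least $c_0$, and atoms of mass at least $c_0$ at both endpoints. Since $\mu_-<1<\mu_+$, the constant $c_0>0$ can be taken independent of $N$. Then $\nu*\phi_s\ge cs\,p_J$.

Divide $d$ and $\delta'$ from Lemma 4 by a sufficiently large power of $\Lambda$. We obtain

$$|d|\le\frac{c_0}2,\qquad \Lambda^{-C}N^{-\alpha(\tau)}\le\delta:=\int d\le\frac\kappa{\mu_+},\qquad \int\frac{k^2}{\nu*\phi_s}\le\frac1{128N}. \tag{14}$$

In scene $\pm$, let $\mathbf x=t\mathbf m_j$, where $(j,t)$ has law $K^{-1}(\nu\pm v_jd)$ on the $j$th ray. This is a probability measure, because $\sum_jv_j=0$.

Ray $j$ has mass $(1\pm\delta v_j)/K$. Since $\int t\,d(t)\,dt=0$, the conditional mean of $t$ on that ray is $1/(1\pm\delta v_j)$. Write $\mathbf x=\mu\,\mathbf m_j^\pm$ with $\mu=t(1\pm\delta v_j)$. Then $\mathbb E[\mu\mid j]=1$, and $\mu\in[\mu_-,\mu_+]$ by (14). Both scenes thus satisfy (1), with the stated parameters.

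Let $\phi_\Sigma$ be the noise density, and put

$$f_j(\mathbf y)=\int\phi_\Sigma(\mathbf y-t\mathbf m_j)\,\nu(dt),\qquad k_j(\mathbf y)=\int\phi_\Sigma(\mathbf y-t\mathbf m_j)\,d(t)\,dt-\delta'\phi_\Sigma(\mathbf y).$$

The black-pixel terms cancel in $k_1-k_2$. Hence the pixel densities satisfy

$$f^+-f^-=\frac2K(k_1-k_2),\qquad f^-\ge\frac{f_j}{2K}\quad(j=1,2).$$

Whiten the noise and rotate $\mathbf m_j$ onto the first axis. Both $k_j$ and $f_j$ then factor, with the same Gaussian density in the last $K-1$ coordinates. After rescaling, the noise in the first coordinate has standard deviation $(\mathbf m_j^T\Sigma^{-1}\mathbf m_j)^{-1/2}\ge s$. The first factors are therefore $k$ and $\nu*\phi_s$, convolved with a common, possibly degenerate, Gaussian.

By Cauchy–Schwarz, this convolution cannot increase $\int k^2/(\nu*\phi_s)$. Consequently,

$$\chi^2(f^+\|f^-)\le\frac{16}K\sum_{j=1}^2\int\frac{k_j^2}{f_j}\le\frac1{8N}.$$

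For $N$ pixels, the total variation distance is at most $\frac12(e^{1/8}-1)^{1/2}<0.2$.

For the last assertion, fix a bounded function $d_0$, supported in the interior of $[\mu_-,\mu_+]$, with $\int d_0=1$ and $\int t\,d_0(t)\,dt=0$. Repeat the construction with $d=cN^{-1/2}d_0$. For small $c$, the laws of $(j,t)$ already have $\chi^2$ divergence at most $1/(8N)$. Adding noise cannot increase it. ∎

### F. Proof of Theorem 1

If $s^2<\mu_-^2/\Lambda$, then $\alpha(\tau)>1$ by Lemma 1(a), and both sides of (7) have order $N^{-1/2}$. Since $\mathcal S(s)$ increases with $s$, the upper bound in this range follows from the case $s^2=\mu_-^2/\Lambda$. The $N^{-1/2}$ lower bound is proved below for every $s$. Apart from that bound, we may thus assume $s^2\ge\mu_-^2/\Lambda$.

**Upper bound.** In Step 2 of Algorithm 1, we have $\mathbf 1^T\mathbf x\in I_1$ and $\mathbf 1^T\Sigma\mathbf 1\le KB$. Lemma 3 and (4) give, with probability at least $0.98$,

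$$\|\hat{\mathbf n}_1-\mathbf n\|\le e^{-c\Lambda/\log\Lambda}\le\Lambda^{-3}.$$

On this event,

$$\hat{\mathbf n}_1^T\mathbf x\in[\mu_--\kappa,\mu_++\kappa],\qquad (\hat{\mathbf n}_1^T\Sigma\hat{\mathbf n}_1)^{1/2}\le(1+1/\Lambda)s .$$

Also $\|\hat{\mathbf n}_1\|\ge c$, so the noise added in Step 3 has bounded covariance. Since $s^{-2}\|\hat{\mathbf n}_1-\mathbf n\|\le C$, Lemma 3 and (S) give the upper bound with overall probability at least $0.96$.

If the matrix $\tilde M$ of unit-norm shapes $\tilde{\mathbf m}_j$ is given, then

$$\mathbb Ea_j=(\mathbf n^T\tilde{\mathbf m}_j)(\tilde M^{-1}\mathbb E\mathbf y)_j .$$

Substituting $\hat{\mathbf n}$ and the sample mean gives the same bound for coverage.

**Lower bound.** Take $M=\mathrm{Id}$. The two scenes of Theorem 2 have the same endmember shapes. They satisfy the conditions on $M$ and $\mathbf a$ in $\mathcal S(s)$, because $B\ge2K$. Their normals, and their coverages, differ by at least $c\delta$. If an estimator had error below half this separation with probability $0.9$ in both scenes, the total variation distance would be at least $0.8$. Hence $R\ge c\delta$ whenever both scenes also satisfy the noise conditions.

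Taking $\Sigma=s^2\mathrm{Id}/(2K)$ and the last assertion of Theorem 2 gives $R\ge cN^{-1/2}$.

For the other term, put $s_0^2=(1-1/\Lambda)s^2$ and

$$\Sigma=\mathrm{Id}-\frac{\mathbf 1\mathbf 1^T}K+s_0^2\,\frac{\mathbf 1\mathbf 1^T}{K^2}.$$

Then $\|\Sigma\|=1$ and $(\mathbf n^\pm)^T\Sigma\mathbf n^\pm=s_0^2+2\delta^2\le s^2$, because $\delta\le\Lambda^{-2}$. Moreover, $(\Sigma^{-1})_{jj}\le1+s_0^{-2}$. Theorem 2 therefore applies at the admissible level $s_0/\sqrt{1+s_0^2}$. By (S),

$$R\ge\Lambda^{-C}N^{-\alpha(\tau/(1+s^2))}.$$

Averaging the two lower bounds completes the proof. ∎
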